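# A Short Time-Domain Proof of Task-Space Consensus and Manipulability for Networked Robotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give an elementary proof of the theorem of Wang and Xie on observer-based adaptive task-space consensus of uncertain robots. The setting is theirs: a directed graph with a spanning tree, constant delays, and true and estimated Jacobians that stay uniformly nonsingular. One convolution formula replaces the frequency-domain analysis and the external results on which it rests. The formula yields consensus, the consensus value, and the role of $1/\alpha$ as the manipulability index, where $\alpha$ is the integral gain. For $\alpha=0$, where the original argument has a gap, we prove consensus provided that one robot has a bounded workspace, as every revolute arm does. Two explicit examples show that this proviso cannot simply be dropped, and that gravity adaptation can keep the torque-to-displacement gain finite at $\alpha=0$.

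**Index Terms—** Consensus, manipulability, adaptive control, communication delay.

## I. Introduction

Consensus of networked robots is the task of bringing several manipulators to a common position using only information from neighbors. It has been studied on undirected graphs (e.g., [1]) and, with uncertain dynamics and communication delays, on directed graphs [2], [3]. Wang and Xie [4] also allow uncertain kinematics and do not measure task-space velocities. Their Theorem 1 asserts that the robots reach consensus, and that the limit is a scaled weighted average when the integral gain $\alpha$ is positive. It also asserts that $1/\alpha$ measures how easily an external torque moves the consensus value.

The proof in [4] treats the network in the frequency domain. It takes the pole locations of a transcendental transfer matrix from [2] and develops an input-output proposition for marginally stable systems. It then invokes [3] for the decay of the free response, for boundedness, and for the final value. The later work [5] analyzes other controllers through input-output lemmas that assume convergence of the unforced system. We know of no other proof of the theorem of [4].

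In this paper, we work in the time domain. Each observed position is written as a common signal $c$ plus a remainder produced by an exponentially decaying kernel. The signal $c$ is the output of an integrator with leak rate $\alpha$, and all the assertions are read off from this decomposition. The only analytic tools quoted are Barbalat's lemma and elementary properties of convolution. Specifically:

1. Under the regularity and nonsingularity conditions used in [4], we obtain consensus, its value, and both gain bounds of [4] for $\alpha>0$.
2. For $\alpha=0$, the argument of [4] treats the filter $(\beta p+\lambda)/(p+\alpha)$ as stable, which it is not, and the unrestricted statement is false (Example 1). We prove it when one robot has a bounded workspace.
3. For every $\alpha\ge0$, we construct a torque on one robot that moves the consensus to a prescribed point, provided no singularity is met. The feedback torque that resists it is asymptotically proportional to $\alpha$.

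Several ingredients are borrowed. The energy functions come from [6] and [4], and the boundedness chain in Step 2 condenses that of [4]. Proposition 1 is essentially known, and we prove it for completeness. Its proof combines the range contraction used by Moreau [7], the nonnegative evolution matrix (see [8]), Doeblin's classical minorization argument, and a conserved quantity of the kind in [9, Proposition 3]. The formula for the consensus value goes back to [3].

## II. Preliminaries

### A. Graph Theory

There are $n$ robots. Robot $i$ receives data from robot $j$ with weight $w_{ij}\ge0$ and constant delay $T_{ij}\ge 0$, where $w_{ii}=0$. Put $d_i=\sum_j w_{ij}$, and fix $T>0$ with $T\ge T_{ij}$ for all $i,j$.

A vertex is a *root* if it can be reached from every vertex along edges $(i,j)$ with $w_{ij}>0$. The graph contains a directed spanning tree if a root exists. As usual [10], $\gamma$ denotes the nonnegative left null vector of the Laplacian with $\sum_i\gamma_i=1$, so that $\sum_i\gamma_iw_{ij}=\gamma_jd_j$. For a signal $y=(y_1,\dots,y_n)$, define

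$$
(Ly)_i(t)=\sum_j w_{ij}\,[y_i(t)-y_j(t-T_{ij})],\qquad D=1+\sum_{i,j}\gamma_iw_{ij}T_{ij}.
$$

Matrices of size $n\times n$ act on such signals blockwise.

### B. Kinematics and Dynamics of Robotic Systems

The joint position $q_i\in\mathbb R^m$ and the task-space position $x_i=f_i(q_i)\in\mathbb R^m$ obey

$$
\dot x_i=J_i(q_i)\dot q_i,\qquad M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+\tau_{h,i},\tag{1}
$$

where $\tau_i$ is the control torque and $\tau_{h,i}$ is an external torque. The model has the standard properties.

*Property 1:* $M_i$ is symmetric and uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric.

*Property 2:* There are constant vectors $\theta_i,\vartheta_i$ such that $J_i\xi=Z_i(q_i,\xi)\theta_i$, with $Z_i$ linear in $\xi$, and $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$.

Replacing $\theta_i$ by an estimate $\hat\theta_i$ defines $\hat J_i$. The following assumption makes explicit the conditions used in the proof of Theorem 1 and in Remark 2 of [4].

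*Assumption 1:* The model is smooth. The functions $M_i$, $C_i$, $Y_i$, $Z_i$ and $\partial Z_i/\partial q_i$ are bounded uniformly in $q_i$ when their other arguments are bounded. Along the motion considered, $J_i^{-1}$ and $\hat J_i^{-1}$ exist and are bounded.

### C. Signals

We write $\|\cdot\|_p$ for the norm of $\mathcal L_p[0,\infty)$ and $(a*u)(t)=\int_0^ta(t-t')u(t')\,dt'$. If $a\in\mathcal L_1$, then $\|a*u\|_p\le\|a\|_1\|u\|_p$, and $a*u\to0$ whenever $u$ is bounded and tends to zero. Barbalat's lemma [11] says that a uniformly continuous function on a half-line tends to zero if its improper integral converges. All limits are taken as $t\to\infty$.

## III. Adaptive Control and Stability/Manipulability Analysis

We first recall the controller of [4]. Its gains are $\alpha\ge0$, $\beta,\lambda>0$, and symmetric positive definite matrices $K_i,\Gamma_i,\Lambda_i$. Let $y_i$ be the observed position, called $x_{o,i}$ in [4], and put

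$$
e_i=y_i-x_i,\qquad z_i=\int_0^te_i,\qquad \eta_i=-\beta e_i-\lambda z_i,\qquad \sigma_i=\int_0^t[\dot y_i+(Ly)_i].
$$

The reference velocity and the observer are defined by

$$
\hat J_i\dot q_{r,i}=-(Ly)_i-\alpha\sigma_i,\tag{2}
$$

$$
\dot y_i=\hat J_i\dot q_{r,i}+\eta_i.\tag{3}
$$

With $s_i=\dot q_i-\dot q_{r,i}$, $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$ and $Z_i=Z_i(q_i,\dot q_{r,i})$, the control and adaptation laws are

$$
\tau_i=-K_is_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i,\qquad \dot{\hat\theta}_i=-\Lambda_iZ_i^Te_i.\tag{4}
$$

As in [4], $y(t)=0$ for $t<0$. Thus $\dot q_{r,i}$ and $s_i$ may jump at the finitely many times $T_{ij}$, by at most a constant multiple of $|y(0)|$. Their derivatives are taken between these times.

Writing $\Delta\theta_i=\hat\theta_i-\theta_i$ and $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$, we obtain the closed loop

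$$
M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta\vartheta_i+\tau_{h,i},\tag{5}
$$

$$
\dot e_i=\eta_i+Z_i\Delta\theta_i-J_is_i,\tag{6}
$$

$$
\dot\sigma+\alpha\sigma=\eta,\tag{7}
$$

$$
\dot y=-Ly+\dot\sigma.\tag{8}
$$

Finally, set

$$
\bar x=\frac1D\sum_i\gamma_iy_i(0),\qquad \rho_i=\lambda_{\min}\{K_i\},\qquad \kappa_i=\frac{\sup_t\|J_i\|}{\rho_i}.
$$

**Theorem 1:** Suppose that the graph contains a directed spanning tree. The following statements hold for motions that satisfy Assumption 1.

1. *Consensus.* Let there be no external torque. If $\alpha>0$, then $\dot x_i\to0$ and $x_i\to\bar x$ for all $i$. If $\alpha=0$ and at least one $x_i$ is bounded, then $\dot x_i\to0$ and $x_i-x_j\to0$ for all $i,j$.

2. *Manipulability index.* Let $\alpha>0$, and let the only external torque be $\tau_{h,k}\in\mathcal L_2$ at a root $k$. The consensus equilibrium increment $\sum_i\gamma_i[x_i-x_i(0)]$ is a sum $P_1+P_2$ with
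$$
\|P_1\|_2\le\gamma_k\kappa_k\Big(\frac{\nu}{\alpha}+\frac1\beta\Big)\|\tau_{h,k}\|_2+b,\qquad
\|P_2\|_\infty\le\gamma_k\kappa_k\frac{\nu}{\alpha}\sqrt{\frac\lambda\beta}\,\|\tau_{h,k}\|_2+b.
$$
Here $\nu$ depends only on $k$, the weights and the delays. The bias $b$ depends only on the system, its initial state and the bounds in Assumption 1.

3. *Adjustability.* Let $\alpha\ge0$, let $k$ be a root, and let $x^*\in\mathbb R^m$. There is a feedback torque $\tau_{h,k}$, acting on robot $k$ alone, with the following property. If the resulting motion satisfies Assumption 1, then $\dot x_i\to0$ and $x_i\to x^*$ for all $i$, and the feedback torque of robot $k$ satisfies
$$
K_ks_k-\frac{\alpha D}{\gamma_k}K_k\hat J_k^{-1}(x^*-\bar x)\to0.
$$

The graph enters the proof only through the next proposition. Let $H$ be the $n\times n$ matrix solution of $\dot H=-LH$ with $H(0)=I$ and $H(t)=0$ for $t<0$.

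**Proposition 1:** If a root exists, then $R=H-1_n\gamma^T/D$ and $\dot R=\dot H$ decay exponentially. Moreover, $\gamma_k>0$ for every root $k$.

*Proof:* The equation $\dot h=-Lh$ can be written as

$$
\frac{d}{dt}\big[\exp(d_it)h_i(t)\big]=\exp(d_it)\sum_jw_{ij}h_j(t-T_{ij}).
$$

By Picard iteration, a solution that is nonnegative on a window $[a-T,a]$ stays nonnegative afterwards. In particular, $H\ge0$ and $H_{kk}(t)>0$ for $t\ge0$. If $w_{ij}>0$ and $H_{jk}>0$ after time $t_0$, the same equation gives $H_{ik}>0$ after time $t_0+T$. Hence, for a root $k$,

$$
\delta=\min\{H_{ik}(t):1\le i\le n,\ nT\le t\le(n+1)T\}>0.
$$

Let $h$ be a column of $H$. For $a\ge0$, let $[l,u]$ be the smallest interval containing all its entries on $[a-T,a]$. For $t\ge0$,

$$
l+H_{ik}(t)[h_k(a)-l]\le h_i(a+t)\le u-H_{ik}(t)[u-h_k(a)],
$$

because all three expressions are solutions and are so ordered on $-T\le t\le0$. The intervals $[l,u]$ are therefore nested, and their length shrinks by at least the factor $1-\delta$ when $a$ increases by $(n+1)T$. So the entries of $h$ converge exponentially to a common limit $h_\infty$, and $\dot h=-Lh$ decays exponentially.

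Since $\sum_i\gamma_iw_{ij}=\gamma_jd_j$, the quantity

$$
\sum_i\gamma_i\Big[h_i(t)+\sum_jw_{ij}\int_{t-T_{ij}}^th_j\Big]
$$

has zero derivative. Comparing $t=0$ with $t\to\infty$ gives $\gamma^Th(0)=Dh_\infty$, as required. For the $k$-th column, $h_\infty\ge\delta$, so $\gamma_k>0$. ∎

*Proof of Theorem 1:* The solution of (8) is $y=Hy(0)+H*\dot\sigma$, as differentiation confirms. Splitting $H$ as in Proposition 1 gives

$$
y_i=c+r_i,\qquad c=\bar x+\frac1D\sum_j\gamma_j\sigma_j,\qquad r=Ry(0)+R*\dot\sigma.\tag{9}
$$

Also $\dot y=\dot Hy(0)+\dot\sigma+\dot H*\dot\sigma$. Since $R$ and $\dot H$ decay exponentially,

$$
r\text{ and }\dot y\text{ are bounded if }\dot\sigma\text{ is, and tend to zero if moreover }\dot\sigma\to0.\tag{10}
$$

By (7), the common signal obeys

$$
\dot c+\alpha(c-\bar x)=\frac1D\sum_j\gamma_j\eta_j,\qquad c(0)=\bar x.\tag{11}
$$

This filter is the origin of the manipulability index. Its $\mathcal L_2$- and $\mathcal L_\infty$-gains equal $1/\alpha$, and for $\alpha=0$ it is a pure integrator with infinite gain.

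Steps 1–4 below prove part 1. Steps 5 and 6 prove parts 2 and 3.

*Step 1 (energy).* Let

$$
V_i=s_i^TM_is_i+\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i,\qquad
U_i=|e_i|^2+\lambda|z_i|^2+\Delta\theta_i^T\Lambda_i^{-1}\Delta\theta_i.
$$

By (4)–(6) and Property 1,

$$
\dot V_i=-2s_i^TK_is_i+2s_i^T\tau_{h,i}\le-\rho_i|s_i|^2+|\tau_{h,i}|^2/\rho_i,
$$

$$
\dot U_i=-2\beta|e_i|^2-2e_i^TJ_is_i\le-\beta|e_i|^2+|J_is_i|^2/\beta.
$$

Below, $b$ denotes various constants of the kind described in part 2. Integrating the first inequality gives $\|s_i\|_2\le\|\tau_{h,i}\|_2/\rho_i+b$. The initial jumps affect only $b$, since each changes $(V_i+\rho_i\int_0^t|s_i|^2)^{1/2}$ by a bounded amount. Integrating the second inequality then gives

$$
\max\big\{\beta\|e_i\|_2,\ \sqrt{\beta\lambda}\,\|z_i\|_\infty\big\}\le\kappa_i\|\tau_{h,i}\|_2+b.\tag{12}
$$

In particular, if $\tau_{h,i}=0$, then $s_i,e_i\in\mathcal L_2$ and $V_i,U_i$ are bounded. Hence $s_i,e_i,\eta_i,\hat\theta_i,\hat\vartheta_i$ are bounded.

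*Step 2 (the local errors vanish).* Since $\eta$ is bounded, (7) gives $|\alpha\sigma|\le\|\eta\|_\infty$. So $\dot\sigma$ is bounded, and by (10) so is $\dot y$. By (3), $\dot q_{r,i}$ is bounded, and therefore so are $\dot q_i$, $\dot e_i$ and $\dot{\hat\theta}_i$. These bounds hold on any interval of existence, so there is no finite escape time.

For $t>T$, the derivative of (2) bounds $\ddot q_{r,i}$, then (5) bounds $\dot s_i$, and then the derivative of (6) bounds $\ddot e_i$. Barbalat's lemma, applied in turn to $|s_i|^2$, $|e_i|^2$ and $\dot e_i$, yields

$$
s_i\to0,\qquad e_i\to0,\qquad\dot e_i\to0,\qquad\text{and hence}\quad\dot\eta_i\to0.
$$

*Step 3 (the velocities vanish).* By (7), $\ddot\sigma+\alpha\dot\sigma=\dot\eta\to0$. If $\alpha>0$, this gives $\dot\sigma\to0$, and $\dot y\to0$ by (10).

If $\alpha=0$, it gives $\ddot\sigma\to0$. Then $\ddot c\to0$ and $\dot r=\dot Ry(0)+R\dot\sigma(0)+R*\ddot\sigma\to0$. The signal $c=x_i+e_i-r_i$ is bounded because some $x_i$ is. By Taylor's formula, for every $a>0$,

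$$
|\dot c(t)|\le\frac{2\|c\|_\infty}{a}+\frac a2\sup_{[t,t+a]}|\ddot c|.
$$

Letting $t\to\infty$ and then $a\to\infty$ gives $\dot c\to0$, so again $\dot y\to0$.

In both cases, $\dot x_i=\dot y_i-\dot e_i\to0$.

*Step 4 (consensus and its value).* By (1) and (3),

$$
s_i=J_i^{-1}\dot x_i-\hat J_i^{-1}(\dot y_i-\eta_i).\tag{13}
$$

Since $s_i,\dot x_i,\dot y_i\to0$ and $\hat J_i$ is bounded, we get $\eta_i\to0$. Then $\dot\sigma\to0$ for every $\alpha\ge0$ by (7), and (10) gives $x_i-c=r_i-e_i\to0$. If $\alpha>0$, (11) also gives $c\to\bar x$. This proves part 1.

*Step 5 (gains).* Let $F$ denote convolution with $\exp(-\alpha t)$, which has gain $1/\alpha$. By (7), $\sigma=-\beta Fe-\lambda Fz$. Put $Gv=\gamma^T(v+\dot H*v)$. The operator $G$ is bounded on every $\mathcal L_p$, and its gain from the component $v_k$ is at most $\gamma_k\nu$, where

$$
\nu=1+\frac1{\gamma_k}\Big\|\sum_i\gamma_i\dot H_{ik}\Big\|_1.
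$$

Integration by parts gives $H*\dot\sigma=\sigma+\dot H*\sigma$, so $\gamma^Tx=\gamma^THy(0)+G\sigma-\gamma^Te$. The increment is therefore the sum of

$$
P_1=-\beta GFe-\gamma^Te,\qquad P_2=-\lambda GFz+\gamma^T[Hy(0)-x(0)].
$$

Apply (12), absorbing into $b$ the components $i\ne k$ and the bounded last term of $P_2$. This proves part 2.

*Step 6 (moving the consensus value).* Differentiate (11) twice, using $\dot e_i=\dot y_i-J_i\dot q_i$. Since $\dot y=-Ly-\alpha\sigma+\eta$ contains no velocities, for $t>T$ we obtain

$$
c^{(3)}=\frac{\beta\gamma_k}{D}J_kM_k^{-1}\tau_{h,k}+(\text{terms determined by the present and past state}).
$$

The coefficient of $\tau_{h,k}$ is invertible. Take $\tau_{h,k}=0$ up to time $T$, and afterwards choose it so that $(d/dt+1)^3(c-x^*)=0$. Then $c\to x^*$ and $\dot c,\ddot c\to0$.

Step 1 bounds $\eta_i$ for $i\ne k$, and then (11) bounds $\eta_k$. So Step 2 applies to every $i\ne k$. The derivative of (11) now gives $\dot\eta_k\to0$, and $\beta\dot e_k+\lambda e_k=-\dot\eta_k$ gives $e_k,\dot e_k\to0$. As $c$ is bounded, Step 3 yields $\dot y,\dot x\to0$.

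By (13), $\eta_i\to0$ for $i\ne k$, so (11) gives

$$
\eta_k\to\frac{\alpha D}{\gamma_k}(x^*-\bar x).
$$

Thus $\dot\sigma\to0$: by Step 3 if $\alpha>0$, and because $\dot\sigma=\eta$ if $\alpha=0$. By (10), $x_i=c+r_i-e_i\to x^*$. Finally, (13) with $i=k$ gives the stated formula for $K_ks_k$. ∎

*Remark 1 (infinite gain without gravity):* Let the network start at rest in nonsingular configurations, with $x_i(0)=y_i(0)=0$ and exact parameter estimates. Apply the torque of Step 6 with $|x^*|=\varepsilon>0$.

For $i\ne k$, Step 1 gives $V_i=U_i=0$, so $\sigma_i=0$ and $\sigma_k=Dc/\gamma_k$. By (7)–(9), the signals $e_k,\dot y,\ddot y,\dot x,\ddot x$ are $O(\varepsilon\exp(-\mu t))$ for some $\mu>0$, and $\eta_k=O(\varepsilon)$. For small $\varepsilon$, all $q_i$ and $\hat\theta_i$ therefore stay near their initial values. The nonsingularity required in part 3 thus holds.

Suppose also that $\alpha=0$ and $Y_k(q_k,0,0,0)\equiv0$, as for an arm modeled in a horizontal plane. Then $\dot q_{r,k}$ and $\ddot q_{r,k}$ decay exponentially, and by (1) and (4) so does $\tau_{h,k}$. A square-integrable torque thus causes a permanent displacement, so the $\mathcal L_2$-gain from the torque to the increment is infinite.

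*Remark 2 (unbounded workspaces):* For $\alpha=0$, the boundedness condition in part 1 can be replaced by uniform invertibility of $A=(D-1)I+\sum_i\gamma_i\hat J_iJ_i^{-1}$. Indeed, Step 3 shows without that condition that $\dot x_i-\dot c$ and $\dot y_i-\dot c$ tend to zero. Then (13) and (11) give $A\dot c\to0$, so $\dot c\to0$ and Step 4 applies.

## IV. Examples

Both examples have $\alpha=0$ and $m=1$.

### A. Failure of Consensus in an Unbounded Workspace

*Example 1:* Take two unit masses on a line, with $x_i=q_i$, $\theta_i=1$, $Z_i=\dot q_{r,i}$ and $Y_i=\ddot q_{r,i}$. Let there be no delay or external torque, and choose

$$
w_{12}=w_{21}=\tfrac12,\qquad \beta=\lambda=K_i=1,\qquad \Lambda_1=3,\qquad \Lambda_2=1.
$$

With $E=\exp(-t)$, put

$$
x_1=t-2-4E,\qquad x_2=t+2+6E,
$$

$$
y_1=t-2-3E,\qquad y_2=t+2+3E,\qquad \hat\theta_1=-\hat\theta_2=2+3E.
$$

Then $(e_1,e_2)=(E,-3E)$ and $(\eta_1,\eta_2)=(-1,3)$. Since $-(Ly)_i=\hat\theta_i$, equation (2) gives $\dot q_{r,i}=1$. So $Y_i=0$ and $\hat\vartheta_i$ is constant. The remaining equations reduce to

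$$
\dot y_i=\hat\theta_i+\eta_i,\qquad \ddot x_i=-(\dot x_i-1),\qquad \dot{\hat\theta}_i=-\Lambda_ie_i,
$$

and all of them hold.

Assumption 1 is satisfied because $J_i=1$ and $|\hat J_i|\ge2$. (The estimate $\hat\theta_2$ has the wrong sign, which nonsingularity does not exclude.) Nevertheless, $\dot x_i\to1$ and $x_2-x_1\to4$. Hence Theorem 1 of [4] needs an additional hypothesis at $\alpha=0$.

### B. Finite Gain Under Gravity Adaptation

*Example 2:* Let the root have no neighbors, and let it be a unit mass on a vertical slide. Take $x=q$, $Y=[\ddot q_r,\ 1]$, $K=1$, $\Gamma=I$ and $\hat\vartheta(0)=\vartheta$. Then $\dot q_r=0$ and $\dot{\hat\vartheta}_2=-\dot x$, so

$$
\ddot x+\dot x+[x-x(0)]=\tau_h.
$$

The gain from $\tau_h$ to the increment $x-x(0)$ is finite, because the gravity estimate acts as a spring. A related effect is described in [12]. In general, therefore, the infinite gain asserted in [4] for $\alpha=0$ is that of the integrator (11). It carries over to the whole map from torque to displacement in the gravity-free situation of Remark 1.

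## V. Conclusion

The consensus and manipulability theorem of [4] follows from two energy inequalities and the decomposition (9), with no analysis of the poles of the delayed network. For $\alpha>0$, only the regularity and nonsingularity conditions used in [4] are needed. For $\alpha=0$, the same argument gives consensus when one robot has a bounded workspace, and Example 1 shows that some additional condition is unavoidable. The manipulability index $1/\alpha$ is the gain of the first-order equation (11) for the consensus value.
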